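# EMPIRICAL BAYES TESTS FOR LOCALLY DEPENDENT PARAMETERS ON A GRAPH: DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A count is observed at each of the $n$ sites of a known graph of bounded degree. Given their parameters, the counts are independent and follow a discrete exponential family satisfying a mild ratio condition, such as the Poisson or the negative binomial. The parameters are bounded. They are a local function of a latent field with bounded local interactions, and the same unknown mechanism acts at all sites of the same type. The latent space is arbitrary, and no smoothness is assumed.

Regret is measured against the Bayes rule that knows this joint prior and uses all counts seen so far. We study the total squared-error regret, which is equivalent to the two-action regret integrated over the control. Without any mixing condition, one rule has total regret $n^{O(1/\log\log n)}$ on every such graph, in every order of visiting the sites. This order is minimax on Cayley graphs of exponential growth. On the $d$-dimensional torus the minimax total regret is
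$$\exp\{\Theta((\log n)^{d/(d+1)}(\log\log n)^{1/(d+1)})\}.$$
For weakly interacting hidden Markov fields, the torus rate also holds when every decision may use all the counts.

AMS Subject Classification: 62C12, 62C20, 62M40

Keywords and phrases: asymptotic optimality, block factor, empirical Bayes, Markov random field, minimax regret, two-action problem.

## 1. Introduction

Let $V$ be the set of $n$ sites of a known graph. Site $v$ carries an unobserved parameter $\Theta_v$ and a count $X_v$. Given all the parameters, the counts are independent, and $X_v$ has probability function $f(\cdot|\Theta_v)$, where
$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x=0,1,\ldots;\quad 0<\theta\le b. \tag{1.1}$$
The known bound $b$ is smaller than the radius of convergence of $\sum a(x)\theta^x$. Throughout, $a(x)>0$ and, for some constant $\alpha\ge0$,
$$a(x)/a(x+1)\le (x+2)^{\alpha}. \tag{1.2}$$

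At each site we test $H_0:\Theta_v>\theta_0$ against $H_1:\Theta_v\le\theta_0$, and a wrong action costs $|\Theta_v-\theta_0|$. The decision at $v$ may use the counts in a set $I_v$.

- In the *sequential* problem the sites are visited in a given order, and $I_v$ consists of $v$ and its predecessors.
- In the *compound* problem, $I_v=V$.

Put $\tau_v=E[\Theta_v|X_{I_v}]$. The Bayes test accepts $H_0$ when $\tau_v>\theta_0$. Tests that accept $H_0$ with probabilities $\delta_v(X_{I_v})$ have total regret
$$\mathcal R(\delta,\theta_0)=\sum_v E\big[(\tau_v-\theta_0)(1\{\tau_v>\theta_0\}-\delta_v)\big].$$
Under squared error, estimates $\hat\tau_v(X_{I_v})$ have total regret
$$\mathcal S(\hat\tau)=\sum_v E(\hat\tau_v-\tau_v)^2 .$$

The two are linked. Given tests for all controls, set $\hat\tau_v=\int_0^b\delta_v\,d\theta_0$. Since $\int_0^b\theta_0\delta_v\,d\theta_0\ge\hat\tau_v^2/2$,
$$\int_0^b\mathcal R(\delta,\theta_0)\,d\theta_0\ge\tfrac12\mathcal S(\hat\tau), \tag{1.3}$$
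with equality when $\delta_v=1\{\hat\tau_v>\theta_0\}$. So the minimax integrated regret of tests is half the minimax value of $\mathcal S$.

For independent parameters this is the problem of Robbins (1956). Rates for tests were obtained by Johns and Van Ryzin (1971) and Liang (1988). For the Poisson family with bounded independent parameters, Polyanskiy and Wu (2021) showed that the minimax value of $\mathcal S$, with all counts available, has order $(\log n/\log\log n)^2$.

Liang (1995), the starting point of this paper, asked how empirical Bayes tests behave under dependence. For $m$-dependent, $\varphi$-mixing and geometrically $\alpha$-mixing sequences, that report gives rates of exponential type at a fixed prior. Its benchmark is the Bayes test based on one count. Under dependence that test need not have the smallest risk, because the other counts carry information about the present parameter. Han and Zhang (2026), who treat correlated normal errors, also use a one-observation benchmark.

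Work that exploits dependence has usually restricted the model or the competing rules. Spatial analyses following Clayton and Kaldor (1987) use parametric models for the dependence. Han, Jiang and Wu (2024) find optimal prediction rates for hidden Markov chains, with bounds that grow with the number of hidden states. Weissman et al. (2005) compete with sliding-window rules, with bounds that grow exponentially in the size of the window.

Here the benchmark is the Bayes rule of the joint prior, the prior is nonparametric, and the graph may have any geometry. We show that the sequential regret per decision is still $n^{-1+o(1)}$. On tori and on Cayley graphs of exponential growth we find the order of the $o(1)$ term. These rates are uniform over priors and refer to a stronger benchmark, so they are not comparable with Liang's. We know of no earlier result of this kind for nonparametric random field priors.

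The main step is Lemma 4.1: the law of all $n$ counts is almost exactly that of a model with $n^{o(1)}$ parameters. Carathéodory's theorem is a standard way of reducing a mixing distribution to finitely many points (Ghosal and van der Vaart, 2001). Rosset, Gisin and Wolfe (2018) apply it to the latent variables of a network one at a time. Their reduction is exact, and its bound on the number of states is exponential in $n$. We show that a latent variable sees the rest of the graph through a product of Hilbert–Schmidt operators, so that far fewer states suffice. We also show that the same states can be reused across the graph.

We close this section with the class of priors. Degrees are at most $\Delta$. Each site has one of at most $\Delta$ known *types*, and sites of the same type have the same degree. Let $N(v)$ be a known ordered list consisting of $v$ followed by its neighbours.

**Definition.** For $B\ge1$, a prior belongs to $\mathcal P(B)$ if $\Theta_v=\vartheta_v(Z_{N(v)})$, where $Z$ has law proportional to
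$$\prod_v\psi_v(z_{N(v)})\prod_v G(dz_v). \tag{1.4}$$
Here $G$ is any probability measure on any standard Borel space $\Omega$. The measurable functions $\psi_v$ and $\vartheta_v$ take values in $[1/B,1]$ and $(0,b]$, and depend on $v$ only through its type.

The subclass $\mathcal M(B)$ of *hidden Markov fields* is obtained when $\vartheta_v$ depends on $z_v$ alone. The members of $\mathcal P(1)$, for which the $Z_v$ are independent, are called *block factors*.

Write $U(v,r)$ for the ball of radius $r$ about $v$, and put $g(r)=\max_v|U(v,r)|$. Positive constants $c,C$ may change from line to line. They depend only on the family (1.1), on $b,B,\Delta$, and on any growth constants named in a statement. All results are for $n$ larger than such a constant.

## 2. Construction of Empirical Bayes Test

The procedure is the Bayes rule for a mixture of finite models.

For each integer $r\ge1$ let $K=g(2r+3)$. Colour the sites greedily with colours $1,\ldots,K$ so that distinct sites within distance $2r+3$ get different colours. For an integer $N\ge1$ put $\epsilon=1/(Nn^3)$. Let $\mathcal F_{r,N}$ be the finite set of priors built as in (1.4), with the following changes.

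(a) The latent space is $\{1,\ldots,K\}\times\{1,\ldots,N\}$.

(b) At the sites of colour $j$, $G$ is replaced by a probability measure on $\{j\}\times\{1,\ldots,N\}$ whose weights are multiples of $\epsilon$.

(c) For each type, $\psi_v$ and $\vartheta_v/b$ are tables with entries in $\{\epsilon,2\epsilon,\ldots,1\}$.

Counting weights and table entries gives
$$\log|\mathcal F_{r,N}|\le C(KN)^{\Delta+1}\log(Nn). \tag{2.1}$$

Define a prior $\Pi$ as follows. With probability $1/2$, all parameters equal $b$. Otherwise choose $(r,N)$ with probability $1/[r(r+1)N(N+1)]$, and draw the parameters from a uniformly chosen member of $\mathcal F_{r,N}$. The proposed estimate and test are
$$\tau_v^*=E_\Pi[\Theta_v|X_{I_v}],\qquad \delta_v^*=1\{\tau^*_v>\theta_0\}. \tag{2.2}$$

By the monotone likelihood ratio of (1.1), $\delta_v^*$ is monotone in $X_v$. The rule does not use $B$, $G$, $\psi$ or $\vartheta$. We make no claim that it can be computed efficiently. For independent parameters, hierarchical rules of this kind are studied by Cannella, Teh, Han and Polyanskiy (2026).

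## 3. Asymptotic Optimality

For a class $\mathcal C$ of priors, let $\mathcal S_{\rm seq}(\mathcal C)$ and $\mathcal S_{\rm com}(\mathcal C)$ denote $\inf_{\hat\tau}\sup_{\mathcal C}\mathcal S(\hat\tau)$ in the sequential and compound problems. Put
$$\lambda_d(n)=(\log n)^{d/(d+1)}(\log\log n)^{1/(d+1)}.$$

**Theorem 3.1** Assume that the prior belongs to $\mathcal P(B)$ and that the sites are visited in any given order. Then:

(1) For every integer $1\le r\le\log n$, with $K=g(2r+3)$,
$$\mathcal S(\tau^*)\le\exp\Big\{C\Big(\frac{\log n}{r}+K\log(K\log n)\Big)\Big\}. \tag{3.1}$$

(2) On every graph of degree at most $\Delta$, $\ \mathcal S(\tau^*)\le n^{C/\log\log n}$.

(3) If $g(r)\le C_0r^d$ for all $r\ge1$, then $\mathcal S(\tau^*)\le\exp\{C\lambda_d(n)\}$.

For the converse we use Cayley graphs of groups of order $n$. There is one type, and the neighbours of $v$ are the sites $vs$, with $s$ running through a fixed symmetric list of generators.

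**Theorem 3.2** Let $B>1$ and $\mathcal C=\mathcal P(1)\cap\mathcal M(B)$. Then $\mathcal S_{\rm com}(\mathcal C)$, and $\mathcal S_{\rm seq}(\mathcal C)$ for every order, are at least

(1) $\exp\{c\lambda_d(n)\}$ on the nearest-neighbour torus $(\mathbb Z/L\mathbb Z)^d$, $n=L^d$;

(2) $n^{c/\log\log n}$ on any Cayley graph with $g(r)\ge\min(n/2,e^{\kappa r})$ for all integers $r\ge1$, where $\kappa>0$ is fixed.

Families of expander Cayley graphs satisfy the condition in (2). On the torus, the two theorems give
$$\log\mathcal S_{\rm seq}\asymp\lambda_d(n)$$
for block factors, for hidden Markov fields with any $B>1$, and for all of $\mathcal P(B)$.

**Theorem 3.3** Consider the compound problem.

(1) For every integer $\ell\ge1$ there is a rule with the following property. Under every prior in $\mathcal P(B)$, its total squared-error risk exceeds that of the window Bayes rules $E[\Theta_v|X_{U(v,\ell)}]$ by at most $g(\ell)$ times the right side of (3.1).

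(2) Assume that $g(r)\le C_0r^d$ for all $r\ge1$, and that $\Delta^2(1-B^{-\Delta-1})\le1/2$. Then $\mathcal S_{\rm com}(\mathcal M(B))\le\exp\{C\lambda_d(n)\}$. On the torus, if also $B>1$, it follows that $\log\mathcal S_{\rm com}(\mathcal M(B))\asymp\lambda_d(n)$.

**Corollary 3.4** Fix a control $0<\theta_0<b$. On every graph of degree at most $\Delta$ and for every order, the minimax sequential regret $\mathcal R$ over $\mathcal P(B)$ is $n^{1/2+o(1)}$, and $\delta^*$ attains this rate.

**Remark.** The constants in the exponents are not determined here. In the compound problem with strong interactions, we obtain only the window comparison of Theorem 3.3(1).

Condition (1.2) holds for the Poisson family, where the ratio is $x+1$. It also holds for the negative binomial family, where the ratio is bounded. Either family may be combined with the following priors.

**Example 1** *(Markov priors)* Let the parameters have law proportional to $\prod_{\{u,v\}}q(\theta_u,\theta_v)\prod_vG(d\theta_v)$, the first product being over edges. Here $G$ is any distribution on $(0,b]$, and $q$ is any symmetric measurable function with values in $[q_0,1]$, $q_0>0$. Giving each endpoint of an edge the factor $q^{1/2}$ shows that the prior is in $\mathcal M(q_0^{-\Delta/2})$. Thus Theorem 3.1 covers Ising and Potts priors at every positive temperature, critical or not.

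On a path, with separate types for the endpoints, it also covers stationary Markov chains whose transition density relative to the stationary law is bounded above and away from zero. Such chains are $\varphi$-mixing.

**Example 2** *($m$-dependent priors)* Let $\Theta_i=\vartheta(Z_i,\ldots,Z_{i+m})$, with the $Z_i$ independent and identically distributed and $\vartheta$ any measurable function into $(0,b]$. Place $n+m$ sites on a cycle and join those within $m$ steps. For fixed $m$, Theorem 3.1(3) bounds the regret of the first $n$ decisions by $\exp\{C\lambda_1(n)\}$. Sequences that are $m$-dependent but not of this form are not treated.

## 4. Proof

Put $T=\log n$. Write $\mathrm{KL}$ for Kullback–Leibler divergence, and $P_X$ for the law of the counts under a prior $P$. Since $\beta$ decreases on $[0,b]$,
$$f(x|\theta)\le Cf(x|b). \tag{4.1}$$
The tail of $f(\cdot|b)$ is exponential. So we may fix an integer $J\le CT$ such that $P\{X_v\ge J\}\le n^{-4}$ under every prior on $(0,b]^V$.

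**Lemma 4.1** *(Finite approximation)* Let $P\in\mathcal P(B)$, $1\le r\le T$ and $K=g(2r+3)$. There are an integer $N$ and a prior $P'\in\mathcal F_{r,N}$ such that
$$\log N\le C\{T/r+K\log(KT)\},\qquad \|P_X-P'_X\|_1\le Cn^{-2}.$$

**Proof.** Let $Y_v=\min(X_v,J)$. The $\ell^1$ distance between two laws of $X$ exceeds that between the corresponding laws of $Y$ by at most $2n^{-3}$.

For $0\le y\le J$, let $F_{v,y}(z_{N(v)})$ be $\psi_v$ times the probability that $Y_v=y$ at the parameter value $\vartheta_v$. Then $0\le F_{v,y}\le1$ and $\sum_yF_{v,y}=\psi_v$. For any probability measures $\mu=(\mu_v)$ on $\Omega$, put
$$W_\mu(y)=\int\prod_vF_{v,y_v}(z_{N(v)})\prod_v\mu_v(dz_v),\qquad y\in\{0,\ldots,J\}^V.$$
When site $v$ uses $\mu_v$ in place of $G$, the law of $Y$ is $W_\mu/\|W_\mu\|_1$. We start from $\mu_v=G$ and change one site at a time.

*Step 1: layers around a site.* Fix a site $o$ and write $|v|$ for the distance from $o$, which is infinite outside its component. Let $L_0=\{o\}$ and $L_i=\{v:|v|\in\{2i-1,2i\}\}$. For $1\le i\le r+1$, the product of the $F_{v,y_v}$ with $|v|\in\{2i-2,2i-1\}$ depends only on $(z_{L_{i-1}},z_{L_i})$. Let $A_i$ be the integral operator with this kernel, acting on $H_i=L^2(\bigotimes_{v\in L_i}\mu_v)$. If $L_i$ is empty, $H_i=\mathbb R$. Then
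$$W_\mu(y)=\int(A_1A_2\cdots A_{r+1}h_y)(z)\,\mu_o(dz). \tag{4.2}$$
Here $h_y\in H_{r+1}$ is the product of the factors with $|v|\ge2r+2$, integrated over the variables with $|v|\ge2r+3$. Neither the operators nor $h_y$ involve $\mu_o$.

Dropping the factors at distances $2r+2$ and $2r+3$ bounds $h_y$ by the constant $\int\prod_{|v|\ge2r+4}F_{v,y_v}\,d\mu$. At most $K$ sites have $|v|\le2r+3$, and $\psi_v\ge1/B$. Hence
$$\sum_y\|h_y\|_2\le(J+1)^K\int\prod_{|v|\ge2r+4}\psi_v\,d\mu\le[(J+1)B]^K\,\|W_\mu\|_1. \tag{4.3}$$
This holds for every $\mu$, and uses no decay of correlations.

*Step 2: low rank.* Each of $A_2,\ldots,A_{r+1}$ has a kernel bounded by $1$ on a product of probability spaces. Its Hilbert–Schmidt norm is therefore at most $1$, whatever the size of the layers. So for any integer $m\ge1$, $A_i$ differs from an operator of rank at most $m$ by an operator $E_i$ of norm at most $m^{-1/2}$. By telescoping, $A_2\cdots A_{r+1}-E_2\cdots E_{r+1}$ has rank at most $rm$.

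Also, $A_1h$ is defined everywhere on $\Omega$, and $\sup|A_1h|\le\|h\|_2$. Thus there is a space $\mathcal U$ of bounded measurable functions on $\Omega$, of dimension at most $rm$, such that
$$\inf_{u\in\mathcal U}\ \sup_{z\in\Omega}|(A_1\cdots A_{r+1}h)(z)-u(z)|\le m^{-r/2}\|h\|_2\quad\text{for all }h\in H_{r+1}. \tag{4.4}$$
We take
$$m=\big\lceil(4n^3[(J+1)B]^K)^{2/r}\big\rceil .$$

*Step 3: one finite measure for each colour.* Treat the colours in turn. Suppose that the sites of each colour $i<j$ carry a finitely supported measure $G_i$, and that all other sites carry $G$.

Let $o$ have colour $j$. The operators $A_1,\ldots,A_{r+1}$ are determined by the following *picture*. Number the sites of $U(o,2r+2)$, starting with $o$. Record their types, their values $y_v$, which of $G,G_1,\ldots,G_{j-1}$ each site other than $o$ carries, and the lists $N(v)$ for $|v|\le2r+1$. As $o$ and $y$ vary, there are at most $\exp\{CK\log(KT)\}$ pictures. No other site of this ball has colour $j$, so changing the measures at sites of colour $j$ does not change any picture.

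Choose one space $\mathcal U$ satisfying (4.4) for each picture, and let $\mathcal U_j$ be their sum. Then $\dim\mathcal U_j<N$ for an integer $N$ of the size stated in the lemma. The mean of a bounded random vector lies in the convex hull of its values. By Carathéodory's theorem, there is therefore a probability measure $G_j$ with at most $N$ atoms that gives every function in $\mathcal U_j$ the same integral as $G$ does.

Now replace $G$ by $G_j$ at the sites of colour $j$, one after another. If one replacement turns $\mu$ into $\mu'$, then (4.2)–(4.4) give
$$\|W_\mu-W_{\mu'}\|_1\le2m^{-r/2}[(J+1)B]^K\|W_\mu\|_1\le\tfrac12n^{-3}\|W_\mu\|_1 .$$
So the law of $Y$ moves by at most $n^{-3}$. Since $G_j$ is again a probability measure, Steps 1 and 2 remain valid afterwards. When all colours have been treated, the law of $Y$ has moved by at most $n^{-2}$.

*Step 4: rounding.* Name the atoms of $G_j$ as $(j,1),\ldots,(j,N)$, adding atoms of weight zero if needed. Round the weights to multiples of $\epsilon$ with sum $1$, changing each $G_j$ by at most $n^{-3}$ in $\ell^1$. A variable $z_v$ enters at most $\Delta+1$ factors. So the change at one site moves the unnormalized law of $Z$ by at most $B^{\Delta+1}n^{-3}$ times its mass.

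Next round $\psi_v$ and $\vartheta_v/b$ up to multiples of $\epsilon$. The first change multiplies the unnormalized density of $Z$ by a factor between $1$ and $(1+B\epsilon)^n$. The second moves the conditional law of $X$ by at most $Cn\epsilon$, because $\theta\mapsto f(\cdot|\theta)$ is Lipschitz from $(0,b]$ into $\ell^1$. The total error is $O(n^{-2})$, and the resulting prior is in $\mathcal F_{r,N}$. □

**Proof of Theorem 3.1** *(Sequential upper bound)*

We first pass from approximation to divergence, in the manner of Yang and Barron (1999). Take $P'$ from Lemma 4.1, and let $w$ be its weight in $\Pi$. Then $\Pi_X\ge wP'_X$. By (4.1), the component in which all parameters equal $b$ gives $\Pi_X\ge\frac12C^{-n}P_X$. The set where $P'_X<P_X/2$ has $P_X$-probability at most $2\|P_X-P'_X\|_1$. Using (2.1), we get
$$\mathrm{KL}(P_X\|\Pi_X)\le\log(2/w)+Cn\|P_X-P_X'\|_1\le\exp\{C(T/r+K\log(KT))\}. \tag{4.5}$$

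Next we bound regret by Hellinger distance, as Jana, Polyanskiy and Wu (2022) do for independent Poisson counts. Condition on the counts preceding $v$. Let $p$ and $p^*$ be the conditional laws of $X_v$ under $P$ and $\Pi$. Let $\tau(x)$ and $\tau^*(x)$ be the corresponding posterior means when $X_v=x$. Both laws are mixtures of (1.1), so Robbins's formula gives
$$\tau(x)p(x)=\frac{a(x)}{a(x+1)}\,p(x+1),$$
and likewise for $\tau^*$ and $p^*$. With $e=\sqrt p-\sqrt{p^*}$, it follows that
$$\sqrt{p(x)}\big(\sqrt{\tau(x)}-\sqrt{\tau^*(x)}\big)=\sqrt{\frac{a(x)}{a(x+1)}}\;e(x+1)-\sqrt{\tau^*(x)}\;e(x).$$
Now $(\tau-\tau^*)^2\le4b(\sqrt\tau-\sqrt{\tau^*})^2$ and $\sum_x e(x)^2\le\mathrm{KL}(p\|p^*)$. By (1.2),
$$\sum_{x<J}p(x)(\tau(x)-\tau^*(x))^2\le8b\,[(J+1)^\alpha+b]\,\mathrm{KL}(p\|p^*).$$
The values $x\ge J$ contribute at most $b^2n^{-4}$ in expectation. Summing over $v$ with the chain rule, which holds in every order, yields
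$$\mathcal S(\tau^*)\le CT^\alpha\,\mathrm{KL}(P_X\|\Pi_X)+b^2n^{-3}.$$
Together with (4.5), this proves (1).

For (2), take $r=\lfloor c\log T\rfloor$ with $c$ so small that $K\le(\Delta+1)^{2r+3}\le\sqrt T$. For (3), take $r=\lfloor(T/\log T)^{1/(d+1)}\rfloor$. □

The lower bound hides a table of signs in the prior. Each entry shows itself through a parity of $k$ nearby sites. Noisy parities are a familiar source of hard hidden Markov models (Mossel and Roch, 2006). The point here is that the address of an entry can be gathered along a shortest-path tree, at a cost governed by the distance its letters travel.

**Lemma 4.2** Let $B>1$ and $\mathcal C=\mathcal P(1)\cap\mathcal M(B)$, on a Cayley graph. There is a constant $c_0>0$ with the following property. If integers $r\ge1$, $D\ge2$ and $2\le k\le g(r)$ satisfy
$$k(r\log D+D\log D+\log k)\le c_0T, \tag{4.6}$$
then $\mathcal S_{\rm com}(\mathcal C)$, and $\mathcal S_{\rm seq}(\mathcal C)$ for every order, are at least $D^{k-1}e^{-CD\log D}/T$.

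**Proof.** *Step 1: the priors.* Let $H$ be the rooted tree on the first $k$ sites reached by breadth-first search from the identity. Its depth is at most $r$. For $t\in H$, let $H_t$ consist of $t$ and its descendants. Then $\sum_t|H_t|\le k(r+1)$.

A *word* $\omega$ assigns the letter $0$ to the root and a letter in $\{1,\ldots,D\}$ to every other vertex of $H$. There are $M=D^{k-1}$ words. The priors are indexed by a table $\zeta=(\zeta_\omega)\in\{-1,1\}^M$ and a number $0<\rho\le1/2$. Fix $0<\eta<1$ with $[(1-\eta)/(1+\eta)]^\Delta\ge1/B$.

Each site $v$ independently draws a uniform *role* $t_v\in H$ and a uniform word $\omega_v$. Say that $u$ is *attached* to $v$ if
$$t_u\text{ is a child of }t_v,\qquad ut_u^{-1}=vt_v^{-1},\qquad \omega_u=\omega_v\text{ on }H_{t_u}.$$
In that case $u$ is a neighbour of $v$.

Each site also has a fair sign $\xi_{v,e}$ for every edge $e$ of $H$. If $u$ is attached to $v$ and $e$ joins their roles, call $\xi_{u,e}$ and $\xi_{v,e}$ *partners*. A sign has at most one partner. Given the roles and words, partners have correlation $\eta$, and the pairs of partners and the remaining signs are mutually independent.

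Let $\sigma_v$ be the product of the $\xi_{v,e}$ over the edges $e$ incident to $t_v$, multiplied by $\zeta_{\omega_v}$ if $t_v$ is the root. Let $j_v=\omega_v(t_v)$. Take $D'=2D+2$ equally spaced points $\theta(j,\sigma)$ from $b/2$ to $b$, indexed by $0\le j\le D$ and $\sigma=\pm1$. Independently of everything else, site $v$ is *active* with probability $\rho$, and then $\Theta_v=\theta(j_v,\sigma_v)$. Otherwise $\Theta_v$ is an independent uniform choice among the $D'$ points.

This prior is in $\mathcal M(B)$. To see this, let $Z_v$ collect the variables of site $v$, let $G$ make them independent, and put
$$\psi_v=(1+\eta)^{-\Delta}\prod_{u\text{ attached to }v}(1+\eta\,\xi_{u,e}\xi_{v,e}),$$
where $e$ joins $t_u$ and $t_v$. Given the roles and words, the average of $\prod_v\psi_v$ over independent signs is constant. So (1.4) is the law described above.

The prior is also in $\mathcal P(1)$. Start with independent signs. Whenever $u$ is attached to $v$, let $v$ use $\xi_{u,e}$ in place of $\xi_{v,e}$ with probability $\eta$, according to a coin stored at $v$. In particular, the counts on two sets at distance more than $2$ are independent.

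*Step 2: the table can be read.* The Lagrange polynomials of the $D'$ points have coefficients bounded by $e^{CD\log D}$. By (1.2), $a(x)\ge e^{-CD\log D}$ for $x<D'$. If $\phi$ is supported on $\{x<D'\}$, then $E_\theta\phi(X)/\beta(\theta)$ is the polynomial with coefficients $a(x)\phi(x)$. By interpolation there are therefore functions $\phi_0,\ldots,\phi_D$ with
$$|\phi_j|\le e^{CD\log D},\qquad E_{\theta(j',\sigma)}\phi_j(X)=\sigma\,1\{j'=j\}.$$
At an inactive site each $\phi_j$ has mean zero. Put
$$Q_\omega=\frac1n\sum_v\prod_{t\in H}\phi_{\omega(t)}(X_{vt}).$$
The term indexed by $v$ has mean $\rho^kE\prod_t\big(\sigma_{vt}1\{j_{vt}=\omega(t)\}\big)$.

The indicator at the root forces $j_v=0$, so $t_v$ must be the root. Given the roles and words, the product of signs has mean zero unless every sign in it is accompanied by its partner. Working down from the root, this forces each site $vt$ to have role $t$ and, if $t$ is not the root, to be attached to its parent. The indicators then force $\omega_{vt}=\omega$ on $H_t$ for every $t$.

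This event has probability at least $k^{-k}D^{-k(r+1)}$, and on it the conditional mean is $\eta^{k-1}\zeta_\omega$. For $\rho=1/2$ we obtain
$$EQ_\omega=\gamma\zeta_\omega,\qquad\gamma\ge\Big(\frac{\eta}{2k}\Big)^kD^{-k(r+1)}.$$
Each term of $Q_\omega$ is independent of all but at most $k^2g(2)$ of the terms. Hence $\operatorname{Var}Q_\omega\le e^{CkD\log D}/n$. If $c_0$ is small, (4.6) and Chebyshev's inequality show that the sign of $Q_\omega$ equals $\zeta_\omega$ with probability at least $3/4$.

Now let $\zeta$ be uniform, and let $\mathcal I(\rho)$ be the mutual information between $\zeta$ and $X$. The entries of $\zeta$ are independent, so Fano's inequality for each entry gives $\mathcal I(1/2)\ge0.13M$. For $\rho=n^{-2}$, some site is active with probability at most $1/n$. Thus
$$\mathcal I(1/2)\ge0.13M,\qquad \mathcal I(n^{-2})\le M/n. \tag{4.7}$$

*Step 3: regret controls information.* Fix $v$ and condition on the counts in $I_v\setminus\{v\}$. Let $\nu$ and $\bar\nu$ be the conditional laws of $\Theta_v$ with and without knowledge of $\zeta$. Let $p,\bar p$ be the corresponding laws of $X_v$, and $\tau,\bar\tau$ the posterior means as functions of $X_v$. Averaged over $\zeta$, the regret of any estimate at $v$ is at least
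$$s_v=E\sum_xp(x)(\tau(x)-\bar\tau(x))^2 .$$

Let $\varepsilon=\max_{x<D'}|\tau(x)-\bar\tau(x)|$. The probability measure proportional to $\beta\,d\nu$ has $x$th moment $\tau(0)\cdots\tau(x-1)$, and similarly for $\bar\nu$. The moments of order less than $D'$ of these two measures thus differ by at most $D'(1+b)^{D'}\varepsilon$. Lagrange interpolation, and the upper and lower bounds on $\beta$, give $\|\nu-\bar\nu\|_1\le e^{CD\log D}\varepsilon$.

Since $\rho\le1/2$, each point has $\bar\nu$-mass at least $1/(2D')$. Hence
$$\chi^2(p\|\bar p)\le\chi^2(\nu\|\bar\nu)\le2D'\|\nu-\bar\nu\|_1^2.$$
Finally, $p(x)\ge e^{-CD\log D}$ for $x<D'$. Combining these bounds,
$$E\chi^2(p\|\bar p)\le e^{CD\log D}s_v. \tag{4.8}$$

In the sequential problem take $\rho=1/2$. The chain rule gives $\mathcal I(1/2)=\sum_vE\,\mathrm{KL}(p\|\bar p)$. Since $\mathrm{KL}\le\chi^2$, (4.7) and (4.8) prove the sequential bound.

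*Step 4: the compound problem.* We differentiate the information in the noise level, as in the area theorems of coding theory (Méasson et al., 2009). By (4.7) and the mean value theorem in $\log\rho$, some $\rho\in[n^{-2},1/2]$ satisfies
$$\rho\,\mathcal I'(\rho)\ge M/(20T).$$

Let $\pi$ be the law of the count at an inactive site, and give each site its own activity probability $\rho_v$. The joint probabilities of the counts are affine in each $\rho_v$. Their ratios to $\pi^{\otimes n}$ are bounded above and away from zero, locally in the $\rho_v$. So we may differentiate under the sums.

The law of $(\zeta,X_{V\setminus\{v\}})$ does not involve $\rho_v$. By the chain rule, the derivative of the information in $\rho_v$ is therefore that of $E\,\mathrm{KL}(p\|\bar p)$, with $I_v=V$. We have $\rho_v\,\partial p/\partial\rho_v=p-\pi$, and the same for $\bar p$. Consequently
$$\rho_v\frac{\partial}{\partial\rho_v}\mathrm{KL}(p\|\bar p)=\mathrm{KL}(p\|\bar p)+\sum_x\pi\Big(\frac p{\bar p}-1-\log\frac p{\bar p}\Big)\le3\chi^2(p\|\bar p).$$
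The last step uses $u-1-\log u\le(u-1)^2/u$ and $p\ge\pi/2$. Summing over $v$ at $\rho_v=\rho$ and applying (4.8) gives $M/(20T)\le3e^{CD\log D}\sum_vs_v$. □

**Proof of Theorem 3.2** *(Lower bounds)*

On the torus take
$$r=\lfloor(T/\log T)^{1/(d+1)}\rfloor,\qquad D=\lceil\sqrt r\,\rceil,\qquad k=\lfloor cr^d\rfloor.$$
For small $c$, we have $k\le g(r)$ and (4.6) holds. The logarithm of the bound in Lemma 4.2 is $(k-1-CD)\log D-\log T$. This has order $r^d\log T\asymp\lambda_d(n)$.

Under exponential growth take $r=\lceil\kappa^{-1}\log T\rceil$, $D=2$ and $k=\lfloor cT/\log T\rfloor$. Then $g(r)\ge T\ge k$, and (4.6) holds for small $c$. The logarithm of the bound has order $T/\log T$. □

**Proof of Theorem 3.3** *(Compound upper bounds)*

(1) Split the sites into at most $g(\ell)$ classes, with distinct sites of one class more than $\ell$ apart. For each class, choose an order in which that class comes last. At the sites of the class, use the sequential estimates (2.2) for that order. At such a site,
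$$E(\tau_v^*-\Theta_v)^2=E(\tau_v^*-\tau_v)^2+E(\tau_v-\Theta_v)^2 .$$
Since $I_v\supset U(v,\ell)$, the last term is at most the risk of the window Bayes rule. The first terms on the right, summed over one class, are bounded by (3.1). Summing over the classes proves (1).

(2) We use Dobrushin's comparison theorem (Georgii, 1988, Theorem 8.20) in the following form. Consider two Gibbs laws on $\Omega^V$. Suppose that changing $z_u$ alone moves the conditional law at $v$ under the first by at most $\Gamma_{vu}$ in total variation, and that $\sum_u\Gamma_{vu}\le1/2$ for every $v$. Suppose also that the two conditional laws at $u$, given the same values elsewhere, always differ by at most $e_u$. Then the two means of any $[0,b]$-valued function of $z_v$ differ by at most $b\sum_{i\ge0}(\Gamma^ie)_v$.

Apply this to the laws of $Z$ given $X=x$ and given $X=x'$, for a prior in $\mathcal M(B)$. The conditional law at $v$ is proportional to $f(x_v|\vartheta_v(z))\,G(dz)$ times a factor in $[B^{-\Delta-1},1]$. That factor involves at most $\Delta^2$ other sites, all within distance $2$. We may take $\Gamma_{vu}=1-B^{-\Delta-1}$ for those sites, $\Gamma_{vu}=0$ otherwise, and $e_u=1\{x_u\ne x'_u\}$.

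If $x=x'$ on $U(v,\ell)$, only the terms with $2i>\ell$ are nonzero. Hence
$$\big|E[\Theta_v|X]-E[\Theta_v|X_{U(v,\ell)}]\big|\le2b\,2^{-\ell/2}.$$
For $\ell=\lceil2T\rceil$, the total risk of the window Bayes rules thus exceeds the compound Bayes risk by at most $4b^2$. Also $g(\ell)\le CT^d$. Part (1), with $r$ chosen as for Theorem 3.1(3), gives the upper bound. The lower bound on the torus is Theorem 3.2(1). □

**Proof of Corollary 3.4**

When $\delta_v^*$ differs from the Bayes test, $|\tau_v-\theta_0|\le|\tau_v-\tau_v^*|$. Therefore
$$\mathcal R(\delta^*,\theta_0)\le\sqrt{n\,\mathcal S(\tau^*)}\le n^{1/2+o(1)}$$
by Theorem 3.1(2).

Conversely, consider the two priors under which all parameters equal $\theta_0+n^{-1/2}$ or all equal $\theta_0-n^{-1/2}$. The divergence between the two laws of $X$ is bounded in $n$. So at each site the two error probabilities of any test have a sum bounded away from zero. Each error costs $n^{-1/2}$, and the total regret under one of the two priors is at least a constant multiple of $\sqrt n$. □
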